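# Cache-Enabled Cooperative MIMO at Fixed Total Power: log N Library Copies Give Nearly Linear Ergodic Capacity in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station (BS) holding a video library and $N$ cache-equipped relays (RSs) without payload backhaul serve $N$ users. All nodes have one antenna, the fading is i.i.d. Rayleigh and known to all nodes, and there is no delay constraint. If every RS held the whole library, cooperative MIMO (CoMP) would give a sum capacity of order $N$ at a fixed *total* transmit power $P$. We ask how much of this survives when the caches together hold only $t$ copies of the library. Any scheme that adds up separately encoded signals of the requested files is shown to have sum rate $O((t+1)\log N)$, whatever the placement. This barrier is not fundamental. For every integer $t\ge1$, uncoded placement with *hierarchical opportunistic delivery* achieves the sum rate $N^{t/(t+2)}\ln(1+P/t)/(500t)$. The sum capacity is therefore $N^{1-o(1)}$ whenever $t\to\infty$, and it is $\Omega(N/\log^2N)$ when each RS stores a fraction $\lceil\log_2N\rceil/N$ of the library. Some replication is necessary for uncoded placement: for fixed $t<2$, no delivery scheme exceeds $O(\sqrt N\log N)$. These are capacity results, and the delay of the scheme is at least exponential in $N^2$.

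**Index Terms**—Wireless caching, opportunistic CoMP, array gain, capacity scaling, coded multicasting.

## I. Introduction

Video delivery in dense networks is limited by both interference and transmit power. CoMP relieves both. Its multiplexing gain lets $N$ antennas serve order $N$ users at once, and its array gain lets them do so with a total power that does not grow with $N$. The price is that the payload must be available at every antenna.

Liu and Lau [1] proposed paying this price with storage instead of backhaul. Their BS and RS perform zero-forcing (ZF) CoMP whenever the requested data is cached, and they optimize a cost that trades transmit power against cache size. In a network with many RSs, however, each RS can store only a small part of the library, so each bit is held by only a few nodes. The question behind [1] then becomes whether such caches can still provide the power efficiency of CoMP.

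Later work on cache-aided interference networks [2]–[5] studies degrees of freedom, where the power tends to infinity and the array gain is invisible. Linear capacity scaling is known when every transmitter has its own power budget, through spatial reuse [6] or ergodic interference alignment [7]. The total power then grows linearly with $N$. We keep the total power fixed, so a typical link has SNR $P/N$. A bit held by $t$ nodes can be beamformed from only $t$ antennas, which suggests a sum capacity of roughly $t$.

We show that this intuition is correct for beamforming but wrong for capacity. Under i.i.d. Rayleigh fading with global channel state information (CSI) and no delay constraint, one copy of the library spread over the RSs gives a sum rate of order $N^{1/3}$. With $\lceil\log_2N\rceil$ copies, the sum rate is within a factor $O(\log^2N)$ of full CoMP. We are not aware of an earlier scheme whose sum rate at fixed total power grows polynomially in $N$ with a bounded number of copies. Three difficulties must be overcome.

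- **No Coherent Transmission:** RSs holding different data cannot form a beam. They can only make each user overhear a different mixture of their symbols.
- **Distributed Knowledge:** Overheard mixtures become useful once they are combined into multicast messages. A node that combines them must know all the data behind them.
- **Noise Accumulation:** The combining is repeated up to $\log_2N$ times. A constant-factor loss in each round would cost a power of $N$.

We place the library on a $t$-dimensional grid, so that the messages created in one round are known to the RSs that transmit in the next. Each round multiplies the number of users interested in a message while barely increasing its length. In the end so little data remains that the BS can broadcast it.

The scheme builds on several earlier ideas. Turning overheard signals into messages for ever larger user groups is due to Maddah-Ali and Tse [8], with finite-SNR versions in [9], [10]. In those works one transmitter knows all the data, and the group size grows by one per phase. Here the data is distributed and the group size grows geometrically. As in [1], we choose when to use the cached data, and we do so by the channel matching of [7]. Hierarchical use of quantized MIMO observations appears in [11], where the receivers exchange them. Our users send no observations. The hashing argument follows [12], the choice of coarser quantization for more rounds follows [13], and grid placements were used for another purpose in [14].

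*Notation:* $[N]=\{1,\dots,N\}$, and $(\cdot)^\dagger$ is the conjugate transpose. $H(\cdot)$ is entropy and $\mathfrak h(\cdot)$ is differential entropy. Information is measured in nats, and the rounding of lengths that tend to infinity is ignored.

## II. System Model

### A. Architecture and Caches

The library has $L\ge N$ independent, uniformly distributed files $W_1,\dots,W_L$ of $F$ nats each, where $N\ge2$. Node $0$ is the BS and knows the library. Nodes $1,\dots,N$ are the RSs.

RS $j$ stores a function $Z_j$ of the library of size at most $tLF/N$. Thus $t$ is the number of library copies held by all the RSs together. The placement is chosen before the requests and the channels are known. It is *uncoded* if each $Z_j$ is a subset of the library's bits.

User $k\in[N]$ requests file $\pi_k$, and the request profile $\pi$ is known to all nodes. The RSs receive no payload during delivery.

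### B. Channel and Sum Capacity

In slot $s$, user $k$ receives
$$y_k(s)=\sum_{j=0}^Nh_{kj}(s)x_j(s)+z_k(s).$$

**Assumption 1 (Channel Model).** All $h_{kj}(s)$ and $z_k(s)$ are independent $\mathcal{CN}(0,1)$ variables. Every node learns the channel coefficients of slot $s$ at the start of that slot. Received signals are not fed back.

The signal of a node is a function of what it stores, of $\pi$, and of the channels so far. Over $n$ slots, for every $\pi$, we impose the total power constraint
$$\frac1n\sum_{s=1}^n\sum_{j=0}^N\mathrm E|x_j(s)|^2\le P.$$
This permits any power control across nodes and slots.

A sum rate $R$ is achievable if there are schemes with $F\to\infty$ and $NF/n\to R$ whose error probability tends to zero for every $\pi$. The supremum of such rates is $C(N,t,P)$. Full CoMP corresponds to $t=N$.

### C. Superposition Delivery

**Definition 1 (Superposition Scheme).** A scheme is a superposition scheme if, for distinct requests, each node sends $x_j=\sum_kx_{jk}$, where, given the channels, $x_{jk}$ is determined by $W_{\pi_k}$ and can be computed from what node $j$ stores.

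The placement and the coding within each file are arbitrary. The class contains the ZF and alignment schemes of [1]–[5] without receiver caches or fronthaul, as well as that of [7]. It does not contain dirty paper coding.

**Example 1 (Cache-Enabled ZF).** With $t=N$, ZF to $N/2$ users gives each user power $2P/N$ and a channel gain of about $N/2$. The sum rate is about $(N/2)\ln(1+P)$. With $t\ll N$, one can form clusters of $t$ RSs that store the same data and take turns. The same calculation then gives a sum rate of order $t$ only.

## III. The Tradeoff between Cache Size and Capacity

All results hold for the model of Section II. Let $\Gamma=6\ln(N+1)$.

### A. Achievable Sum Rate

**Theorem 1 (Hierarchical Opportunistic Delivery).** For every integer $t\ge1$, every $N\ge2$ and every $P>0$,
$$C(N,t,P)\ \ge\ \frac{N^{t/(t+2)}}{500\,t}\,\ln\Big(1+\frac Pt\Big).\tag{1}$$
This rate is achievable with uncoded placement.

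The scheme is described in Section IV, and the proof is completed in Appendix C.

### B. Upper Bounds

**Proposition 1 (Full CoMP).** For every $t$, $C(N,t,P)\le(N+1)\ln(2+2P)$.

The proof is in Appendix D.

**Theorem 2 (Limit of Superposition).** For any placement, including coding across files, every sum rate achievable by superposition schemes satisfies
$$R\le(t+1)\Gamma P+2\sqrt P.\tag{2}$$

The proof is in Appendix E.

**Theorem 3 (Fewer than Two Uncoded Copies).** With uncoded placement and $t<2$, every achievable sum rate, under any delivery scheme, satisfies
$$R\le\frac{2\sqrt N}{2-t}\big(4\Gamma P+\sqrt P\big).\tag{3}$$
If $t<1$, then also $R\le(2\Gamma P+\sqrt P)/(1-t)$.

The proof is in Appendix F.

### C. Scaling Laws

**Corollary 1 (CoMP Scaling from Vanishing Caches).** Let $t_N=\lceil\log_2N\rceil$.

1. For all $P\ge1$, $C(N,N,P)/C(N,t_N,P)=O(\log^2N)$. For $P\ge t_N^2$, the ratio is $O(\log N)$. The constants are absolute.
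2. For fixed $P>0$ and any $t=t(N)\to\infty$, $C(N,t,P)=N^{1-o(1)}$.
3. For every fixed $\theta>0$, total power $N^\theta$ and $t_N$ copies give all $N$ users a rate bounded away from zero. With the same cache size, superposition schemes need power $\Omega(N/\log^2N)$ to do so.

*Proof:* Since $N^{2/(t_N+2)}\le4$, (1) gives
$$C(N,t_N,P)\ge \frac{N}{2000\,t_N}\ln\Big(1+\frac P{t_N}\Big).\tag{4}$$
For $P\ge1$, we have $\ln(2+2P)\le2\ln(1+P)\le2t_N\ln(1+P/t_N)$. For $P\ge t_N^2$, we have $\ln(1+P)\le2\ln(1+P/t_N)$. Together with Proposition 1, these prove part 1. For part 2, apply (1) with $\min\{\lfloor t\rfloor,t_N\}$ copies and use Proposition 1. Part 3 follows from (4) and (2). ∎

Table I summarizes the results.

**Table I. Best sum rate at fixed total power as $N\to\infty$**

| Copies | Placement | Delivery | Sum rate |
|---|---|---|---|
| any $t$ | any | superposition | $O((t+1)\log N)$ |
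| fixed $t<1$ | uncoded | any | $O(\log N)$ |
| fixed $1\le t<2$ | uncoded | any | $\Omega(N^{1/3})$ and $O(\sqrt N\log N)$ |
| fixed integer $t\ge1$ | uncoded | any | $\Omega(N^{t/(t+2)})$ |
| $\lceil\log_2N\rceil$ | uncoded | any | $\Omega(N/\log^2N)$ |
| $N$ | whole library | any | $\Theta(N)$ |

## IV. Hierarchical Opportunistic Delivery

The following informal example ignores noise and shows the source of the gain.

**Example 2 (One Round).** Each RS holds one symbol of each requested file. In slot $k$, the RSs send their symbols for user $k$ at power $P/N$ each. User $k'$ overhears a combination $u_{kk'}$ of these symbols at SNR $P$. A node that knows all $N^2$ symbols can quantize the combinations and form $u_{kk'}\oplus u_{k'k}$. This message gives each of the users $k$ and $k'$ a new equation in its own symbols.

Thus $N$ slots have turned $N^2$ private symbols into about $N^2/2$ messages for pairs. Now suppose that there are $N$ such blocks of data and that each RS knows one whole block. The messages for pairs are then again spread over the $N$ RSs, and the step can be repeated.

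In this section $N$ is a power of two. Appendix C removes this restriction. Let $\lambda$ be the smallest power of two with $\lambda^{t+2}\ge N$, and let $q$ be the largest integer with $q\le t$ and $\lambda^q\le N$. Then
$$2\le\lambda\le2N^{1/(t+2)},\qquad q\ge1,\qquad N/\lambda^q\le\lambda^2.\tag{5}$$
The scheme has $q$ rounds, and each round merges $\lambda$ user groups into one.

### A. Grid Placement

Split each file into $N^q$ equal pieces with addresses $(i_1,\dots,i_q)\in[N]^q$. Store the piece with address $(i_1,\dots,i_q)$ at RSs $i_1,\dots,i_q$. Each RS stores at most a fraction $q/N\le t/N$ of the library.

### B. One Round of Delivery

Let $\mathcal G$ be a partition of the users into $G\ge\lambda$ groups of equal size $g$. The transmission for a group $T$ will be observed through $N$ virtual channel rows, indexed by $r$. For every transmission to be useful to many users, different rows must merge $T$ with different groups.

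**Lemma 1 (Overhearing Schedule).** Let $\Delta=2(\lambda-1)g$. There are partitions $\mathcal G_1,\dots,\mathcal G_N$, each merging the groups of $\mathcal G$ in sets of $\lambda$, and permutations $\sigma_{T,1},\dots,\sigma_{T,\Delta}$ of $[N]$ for each $T\in\mathcal G$, with the following property. If a user $k\notin T$ is merged with $T$ in $\mathcal G_r$, then $\sigma_{T,c}(k)=r$ for some $c$.

The proof is in Appendix A.

The RSs send their codewords for $T$ a total of $\Delta$ times. In repetition $c$, a symbol is sent in a slot where the channel of every user $k$ is close to virtual row $\sigma_{T,c}(k)$. All users merged with $T$ in $\mathcal G_r$ therefore overhear nearly the same combination.

**Lemma 2 (Message Merging).** Let $a\ge1$ and $p=2e\lambda t(e^a-1)$. Suppose that RS $i$ holds a message $M_{T,i}$ of $B$ nats for every $T\in\mathcal G$. For large $B$, there is a code using common randomness with the following properties.

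1. The RSs use at most $2\lambda NB/a$ slots, at average total power at most $p$.
2. For each $r\in[N]$ and $T^+\in\mathcal G_r$, the code defines a message $M^+_{T^+,r}$ of at most $e^{1/t}B$ nats. It depends only on the messages $M_{T,i}$ and the common randomness.
3. Each user $k\in T$ can recover $M_{T,1},\dots,M_{T,N}$ from its received signal and the $N$ messages $M^+_{T^+,r}$ with $k\in T^+$. The error probability tends to zero as $B\to\infty$, uniformly in the message values.

The proof is in Appendix B.

### C. Recursion

After $\ell$ rounds there is a partition $\mathcal G(\rho)$ into groups of size $\lambda^\ell$ for each $\rho\in[N]^\ell$. For each $T\in\mathcal G(\rho)$ and each $(i_{\ell+1},\dots,i_q)$, there is a message
$$M(\rho;T;i_{\ell+1},\dots,i_q)\quad\text{of }B_\ell=e^{\ell/t}F/N^q\text{ nats}.$$
These messages have two properties.

- **Knowledge:** The message depends only on the common randomness and on pieces whose address ends in $(i_{\ell+1},\dots,i_q)$.
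- **Sufficiency:** A user that learns all messages of the groups containing it can decode its file, with vanishing error probability.

For $\ell=0$, the groups are single users and the messages are the pieces of their files.

For $\ell<q$, the knowledge property and the grid placement imply that RS $i_{\ell+1}$ can compute the message above. We can therefore apply Lemma 2 to $\mathcal G(\rho)$, separately for each $\rho$ and each $(i_{\ell+2},\dots,i_q)$, with
$$M_{T,i}=M(\rho;T;i,i_{\ell+2},\dots,i_q).$$
This makes $N^{q-1}$ applications, each using fresh randomness and fresh slots. Define
$$\mathcal G(\rho,r)=\mathcal G_r,\qquad M(\rho,r;T^+;i_{\ell+2},\dots,i_q)=M^+_{T^+,r},$$
padded to length $B_{\ell+1}$. Part 2 of the lemma preserves knowledge, and part 3 preserves sufficiency.

After round $q$, the BS computes all remaining messages and broadcasts them to all users.

## V. Implementation Considerations

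### A. Storage and Signaling

The caches hold plain file pieces, and the placement does not depend on the requests or the channels. The RSs send independently generated codewords and apply no beamforming weights. They use quantized CSI only to decide which symbol to send in the current slot.

### B. Delay

Channel matching needs a block length that is large compared with the number of quantized channel matrices, which is at least exponential in $N^2$. The scheme therefore does not meet the playback buffer constraints studied in [1]. The constant in (1) has not been optimized, and the bound exceeds (2) only for very large $N$.

### C. Remaining Gaps

We determine the scaling exponent of the sum capacity when $t\to\infty$, and for uncoded placement with fixed $t<1$. We do not determine it for any fixed $t\ge1$. In particular, we have not shown that $t\to\infty$ is necessary for exponent one, or that the logarithmic loss in Corollary 1 is necessary.

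## VI. Conclusion

We studied cache-enabled CoMP at fixed total power, under i.i.d. Rayleigh fading with global CSI and no delay constraint. Superposition schemes need $N^{1-o(1)}$ copies of the library to reach a sum rate of $N^{1-o(1)}$. Hierarchical opportunistic delivery reaches it with any unbounded number of uncoded copies. In this setting, the array gain that caches provide is not limited by the number of nodes holding each bit.

## Appendix

### A. Proof of Lemma 1

Since $G$ is a power of two, we can label the groups by the elements of the field $\mathbb F_G$. Let $V$ be an additive subgroup of size $\lambda$. Choose nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_G$ so that each value occurs at most $\lceil N/(G-1)\rceil\le2g$ times. Let $\mathcal G_r$ merge the groups within each coset of $\alpha_rV$.

Distinct groups $T,T'$ are merged exactly when $(T-T')/\alpha_r\in V\setminus\{0\}$. This holds for $\lambda-1$ values of $\alpha_r$, and hence for at most $\Delta$ indices $r$.

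Fix $T$, and form the bipartite graph joining each $r$ to the users $k\notin T$ that are merged with $T$ in $\mathcal G_r$. Each $r$ has degree $(\lambda-1)g$, and each user has degree at most $\Delta$. By König's edge-coloring theorem, the edges split into $\Delta$ matchings. Extend each matching to a permutation of $[N]$. ∎

### B. Proof of Lemma 2

Put $D=2\lambda t$, so that $a=\ln(1+p/(eD))$. Fix a small $\varepsilon>0$.

*Step 1: Channel quantizer.* Let $\mathbf H$ be the $N\times N$ channel matrix from the RSs to the users. With $\psi$ the digamma function, the Wishart determinant formula gives
$$\mathrm E\ln|\det\mathbf H|^2=\sum_{i=1}^N\psi(i)=N(\psi(N+1)-1)\ge N(\ln N-1).$$
Since $v\mapsto\ln(1+e^v)$ is convex and increasing,
$$\mathrm E\ln\Big(1+\frac p{ND}|\det\mathbf H|^{2/N}\Big)\ge a.$$
Take finite-valued quantizers of $\mathbb C$ that converge to the identity pointwise and in mean square. By Fatou's lemma, one of them, applied to each entry, gives a matrix $\hat{\mathbf H}$ with
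$$\mathrm E|h_{ki}-\hat h_{ki}|^2\le\frac1p,\qquad \mathrm E\ln\Big(1+\frac p{ND}|\det\hat{\mathbf H}|^{2/N}\Big)\ge a-\varepsilon.\tag{6}$$

*Step 2: Signal quantizer.* By [15], there are a dimension $\nu$ and a lattice $\Lambda\subset\mathbb C^\nu$ such that a vector $d$ uniform on the Voronoi cell $\mathcal V$ satisfies
$$\mathrm E\|d\|^2=\nu D,\qquad \ln(\pi eD)-\varepsilon\le\mathfrak h(d)/\nu\le\ln(\pi eD).\tag{7}$$
Let $Q$ map a vector to its nearest lattice point. If $u$ has finite second moment and $(u,S)$ is independent of $d$, then
$$H(Q(u+d)\mid d,S)=\mathfrak h(u+d\mid S)-\mathfrak h(d).\tag{8}$$
Indeed, the conditional probability of a lattice point $w$ equals $|\mathcal V|$ times the conditional density of $u+d$ given $S$, evaluated at $w-d$. The translates $w-\mathcal V$ tile the space, which gives (8). The same identity holds for the product lattice $\Lambda^N$.

*Step 3: Entropies in one frame.* A frame has state $\Omega=(\hat{\mathbf H},d_1,\dots,d_N)$. Here $\hat{\mathbf H}$ is a virtual matrix with the law in Step 1, and the $d_r$ are independent dithers. The inputs $X_1,\dots,X_N\in\mathbb C^\nu$ have i.i.d. $\mathcal{CN}(0,p/N)$ entries and are independent of $\Omega$. Define
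$$u_r=\sum_i\hat h_{ri}X_i,\qquad U_r=Q(u_r+d_r).$$
Each $U_r$ has finite entropy, since it has finite second moment.

Let $Y_r\in\mathbb C^\nu$ be the noisy output when these inputs pass through $\nu$ channel rows, drawn independently from the fading law conditioned on quantizing to row $r$ of $\hat{\mathbf H}$. By (6), $\mathrm E\|Y_r-u_r\|^2\le2\nu$. Equations (7) and (8) and the Gaussian entropy bound give
$$H(U_r\mid Y_r,\Omega)\le\mathfrak h(u_r+d_r-Y_r)-\mathfrak h(d)\le\nu\Big(\ln\Big(1+\frac2D\Big)+\varepsilon\Big)\le\nu\Big(\frac1{\lambda t}+\varepsilon\Big).\tag{9}$$

Write $U=(U_1,\dots,U_N)$. Given $\hat{\mathbf H}$, the vector $(u_r)_r$ has differential entropy $N\nu\ln\big(\pi e(p/N)|\det\hat{\mathbf H}|^{2/N}\big)$. The entropy power inequality, together with (6)–(8), yields
$$H(U\mid\Omega)\ge N\nu\,\mathrm E\ln\Big(1+\frac p{ND}|\det\hat{\mathbf H}|^{2/N}\Big)\ge N\nu(a-\varepsilon).$$

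The joint law is symmetric in the rows and in the inputs. Let $A,I\subseteq[N]$. Han's inequality gives
$$H(U_A\mid X_{I^c},\Omega)\ge\frac{|A|}NH(U\mid X_{I^c},\Omega).$$
By independence of the inputs and symmetry, the terms $I(X_i;U\mid X_1,\dots,X_{i-1},\Omega)$ are nondecreasing in $i$. They sum to $H(U\mid\Omega)$, and the last $|I|$ of them sum to $H(U\mid X_{I^c},\Omega)$. The latter is thus at least $(|I|/N)H(U\mid\Omega)$. Since $|A||I|/N\ge|A|+|I|-N$, we obtain
$$H(U_A\mid X_{I^c},\Omega)\ge(|A|+|I|-N)\,\nu(a-\varepsilon).\tag{10}$$

*Step 4: The code.* Use $f$ frames, where $B=f\nu(a-2\varepsilon)$. The common randomness consists of the following independent objects:

- $f$ i.i.d. frame states;
- for each $(T,i)$ and each value of $M_{T,i}$, a codeword of $f\nu$ i.i.d. $\mathcal{CN}(0,p/N)$ symbols;
- for each $(T,r)$, uniformly random maps $\varphi_{T,r}$ and $\beta_{T,r}$ from $\Lambda^f$ to bit strings of $f\nu(a-\varepsilon)$ and $f\nu(\frac1{\lambda t}+2\varepsilon)$ nats, respectively.

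Let $U_{T,r}\in\Lambda^f$ be obtained, frame by frame as in Step 3, from the codewords of $M_{T,1},\dots,M_{T,N}$. For $T^+\in\mathcal G_r$, set
$$M^+_{T^+,r}=\Big(\bigoplus_{T\subset T^+}\varphi_{T,r}(U_{T,r}),\ \big(\beta_{T,r}(U_{T,r})\big)_{T\subset T^+}\Big).$$
Its length is $f\nu(a-\varepsilon+1/t+2\lambda\varepsilon)$. As $\varepsilon\to0$, the ratio of this length to $B$ tends to $1+1/(at)<e^{1/t}$. This proves part 2 for small $\varepsilon$.

*Step 5: Transmission.* Each pair $(T,c)$ has a session of $(1+\varepsilon)f\nu$ slots, during which the BS is silent. A symbol position *matches* a slot if, for every user $k$, the quantized channel of $k$ equals row $\sigma_{T,c}(k)$ of the virtual matrix of that position's frame. In each slot, the RSs send their symbols for $T$ at the first unsent matching position. If there is none, they are silent.

The law of $\hat{\mathbf H}$ has finite support and is invariant under row permutations. By the law of large numbers, all positions are sent with probability tending to one.

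For the analysis, extend each session until all positions are sent. This changes the error probability by $o(1)$. The assignment of positions to slots depends only on the virtual matrices and the quantized channels. A user $k$ with $\sigma_{T,c}(k)=r$ therefore observes $f$ independent frames with the joint law of $Y_r$ in Step 3.

An RS whose codeword has energy above $(1+\varepsilon)f\nu p/N$ stays silent. This event has vanishing probability, and the rule keeps the average total power at most $p$. The number of slots is
$$G\Delta(1+\varepsilon)f\nu=\frac{2(\lambda-1)N(1+\varepsilon)B}{a-2\varepsilon}\le\frac{2\lambda NB}a$$
for small $\varepsilon$. This proves part 1.

*Step 6: Decoding.* Consider $k\in T\subset T^+\in\mathcal G_r$. By Lemma 1, user $k$ has observed row $r$ for every other group $T'\subset T^+$.

It lists the candidates for $U_{T',r}$ whose conditional probability, given this observation and the frame states, is at least $\exp\big(-f\nu(\frac1{\lambda t}+\frac32\varepsilon)\big)$. By (9) and the law of large numbers, the true sequence is listed with probability tending to one. The expected number of other listed sequences with the same value of $\beta_{T',r}$ is at most $e^{-f\nu\varepsilon/2}$.

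Thus the user recovers each $U_{T',r}$ and removes its hash from the XOR. It obtains $\varphi_{T,r}(U_{T,r})$ for all $r$, and then looks for the unique message tuple for $T$ that produces these $N$ hashes.

By (10) and the law of large numbers, the following event has probability tending to one. For all $A$ and $I$, the conditional probability of the realized $(U_{T,r})_{r\in A}$, given the frame states and the transmitted codewords outside $I$, is at most
$$\exp\big(-f\nu\big[(|A|+|I|-N)(a-\varepsilon)-\varepsilon/2\big]\big).\tag{11}$$

On this event, consider a wrong tuple that differs from the true one exactly on $I\ne\emptyset$. Its codewords in $I$ are independent of the true ones. Hence (11) bounds the probability that its quantized rows agree with the true rows exactly on $A$. The other hashes then all collide with probability $\exp(-f\nu(N-|A|)(a-\varepsilon))$.

There are at most $e^{|I|B}$ such tuples, so the pair $(A,I)$ contributes at most
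$$\exp\big(f\nu\big[|I|(a-2\varepsilon)-|I|(a-\varepsilon)+\varepsilon/2\big]\big)\le e^{-f\nu\varepsilon/2}.$$
There are at most $4^N$ pairs, and none of these estimates depends on the message values. This proves part 3. ∎

### C. Proof of Theorem 1

First let $N$ be a power of two. In Section IV-C we have $B_\ell\le eF/N^q$ for all $\ell$. By Lemma 2, all the rounds together use at most
$$qN^{q-1}\cdot\frac{2\lambda N}a\cdot\frac{eF}{N^q}\le\frac{2e\lambda tF}a$$
slots at power $p$.

Let $p_1=2e(e-1)\lambda t<10\lambda t$. If $P\ge p_1$, choose $a=\ln(1+P/(2e\lambda t))\ge1$, so that $p=P$. Otherwise choose $a=1$, and add silent slots to lengthen the transmission by the factor $p_1/P$. In both cases the average power is at most $P$. The number of slots is at most
$$\frac{2e\lambda tF}{\ln(1+P/(10\lambda t))}\le\frac{20e\lambda^2tF}{\ln(1+P/t)},$$
where the inequality uses concavity of the logarithm.

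By (5), the final messages have total length $N^q(N/\lambda^q)B_q\le e\lambda^2F$. At power $P$, the BS can send a common message to all users at any rate below $\mathrm E\ln(1+P|h|^2)$. By Jensen's inequality, this expectation is at least $\ln(1+Pe^{\psi(1)})>\ln(1+P/2)$. Since $\ln(1+P/2)\ge\frac12\ln(1+P/t)$, the broadcast needs at most $2e\lambda^2F/\ln(1+P/t)$ slots.

Using $22e<60$ and (5),
$$n\le\frac{240\,tN^{2/(t+2)}F}{\ln(1+P/t)}.$$
This gives (1) with 240 in place of 500.

The number of applications of Lemma 2 does not depend on $F$. The inputs of each application are independent of its own randomness, channels and noise. The total error probability therefore tends to zero. For each $\pi$, fix a value of the common randomness whose error probability is at most the average. This affects neither the placement nor the power constraint.

For general $N$, let $N'>N/2$ be the largest power of two not exceeding $N$. Split each file into $N$ parts, and split each part into $N'$ subfiles. Place the subfiles of part $v$ on the $v$-th cyclic interval of $N'$ RSs, using the grid placement. Each RS lies in $N'$ intervals, so it stores a fraction at most $(N'/N)(t/N')=t/N$ of the library.

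For each $v$, serve the $N$ cyclic intervals of $N'$ users in turn, giving each served user a new subfile of part $v$. Every user receives all its subfiles, and the sum rate is that of the network of size $N'$. This loses a factor of at most two, and $480<500$. ∎

### D. Proof of Proposition 1

In Appendices D–F, the requests are distinct and $\mathcal H$ denotes the whole channel sequence.

Let $\mathbf G_s$ be the $N\times(N+1)$ channel matrix of slot $s$, and let $\Sigma_s=\mathrm E[x(s)x(s)^\dagger\mid\mathcal H]$. Letting the users cooperate, Fano's inequality gives
$$NF\le\sum_s\mathrm E\ln\det(\mathbf I+\Sigma_s\mathbf G_s^\dagger\mathbf G_s)+o(n).$$
For positive semidefinite matrices, $\det(\mathbf I+\mathbf{AB})\le\det(\mathbf I+\mathbf A)\det(\mathbf I+\mathbf B)$. Apply this with $\mathbf A=N\Sigma_s$ and $\mathbf B=\mathbf G_s^\dagger\mathbf G_s/N$. The arithmetic–geometric mean inequality and Jensen's inequality bound the two resulting sums by $n(N+1)\ln(1+P)$ and $n(N+1)\ln2$. ∎

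### E. Proof of Theorem 2

Call a slot *regular* if $|h_{kj}(s)|^2\le\Gamma$ for all $k$ and $j$. Let $\mathbf h_k(s)$ be the channel vector of user $k$, and put $p_s=\mathrm E[\|x(s)\|^2\mid\mathcal H]$. By the Gaussian entropy bound, the irregular slots give user $k$ at most
$$J_k=\sum_s\mathrm E\big[1(s\text{ irregular})\ln(1+\|\mathbf h_k(s)\|^2p_s)\big]$$
nats about the library. This bound remains valid after conditioning on part of the library or on observations with independent noise.

**Lemma 3 (Irregular Slots).** $\sum_kJ_k\le n\sqrt P$.

*Proof:* A union bound over the $N(N+1)$ coefficients gives
$$\mathrm E\big[\|\mathbf h_k\|^21(\text{irregular})\big]\le N(N+1)(N+1+\Gamma)e^{-\Gamma}\le4(N+1)^{-3}.$$
By $\ln(1+v)\le\sqrt v$ and the Cauchy–Schwarz inequality, $J_k\le2n(N+1)^{-3/2}\sqrt P$. Finally, $2N\le(N+1)^{3/2}$. ∎

**Lemma 4 (Coherent Combining).** Let $V=(V_0,\dots,V_N)$ be finite-valued, and let $A_j$ be a complex vector determined by $V_j$. Let $Y=\sum_jA_j+Z$, where $Z$ is standard complex Gaussian and independent of $V$. Then
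$$I(V;Y)^2\le\Big(\sum_jH(V_j)\Big)\Big(\sum_j\mathrm E\|A_j\|^2\Big).$$

*Proof:* Put $S=\sum_jA_j$ and $Y_\gamma=\sqrt\gamma S+Z$. The I-MMSE identity [16], for complex signals, states that
$$I(V;Y)=I(S;Y_1)=\int_0^1\mathrm E\|S-\mathrm E[S\mid Y_\gamma]\|^2d\gamma.$$
Let $\delta_j(\gamma)=\mathrm E[S\mid Y_\gamma,V_j]-\mathrm E[S\mid Y_\gamma]$. Subtracting the same identity conditioned on $V_j$ gives
$$\int_0^1\mathrm E\|\delta_j(\gamma)\|^2d\gamma=I(V_j;Y)\le H(V_j).$$
Since $A_j$ is determined by $V_j$,
$$\mathrm E\|S-\mathrm E[S\mid Y_\gamma]\|^2=\sum_j\mathrm E\langle A_j,S-\mathrm E[S\mid Y_\gamma]\rangle=\sum_j\mathrm E\langle A_j,\delta_j(\gamma)\rangle.$$
Integrate over $\gamma$ and apply the Cauchy–Schwarz inequality. ∎

We now prove the theorem. For $j\ge1$, let $V_{jl}$ be the finest random variable that is a function of $Z_j$ and also a function of $W_l$. Let $V_{0l}=W_l$. For fixed $j\ge1$ the $V_{jl}$ are independent, so $\sum_lH(V_{jl})\le H(Z_j)\le tLF/N$.

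Put $S_l=\sum_{j=0}^NH(V_{jl})$. Relabel the $N$ files with the smallest $S_l$ as $1,\dots,N$, and let $\pi_k=k$. Then $\sum_{k=1}^NS_k\le(t+1)NF$.

Given $\mathcal H$, the signal $x_{jk}$ is a function of $V_{jk}$. Let $\bar x_{jk}=x_{jk}-\mathrm E[x_{jk}\mid\mathcal H]$ and $\mathcal E_k=\sum_j\mathrm E\|\bar x_{jk}\|^2$. Independence of the files gives $\sum_k\mathcal E_k\le nP$.

Reveal the other files to user $k$. For each value of $\mathcal H$, apply Lemma 4 with $A_j=(h_{kj}(s)\bar x_{jk}(s))_{s\text{ regular}}$. Fano's and Jensen's inequalities give
$$F\le\sqrt{S_k\Gamma\mathcal E_k}+J_k+o(n).$$
Sum over $k$, and use the Cauchy–Schwarz inequality and Lemma 3. In the limit,
$$R\le\sqrt{(t+1)\Gamma PR}+\sqrt P\le\tfrac12(t+1)\Gamma P+\tfrac12R+\sqrt P,$$
which is (2). ∎

### F. Proof of Theorem 3

Let the users request the $N$ files that occupy the least total cache space. Their bits are stored at no more than $t$ RSs on average. Hence at least a fraction $1-t/2$ of these bits is stored at one RS or none, and at least a fraction $1-t$ is stored at none. Let $E_j$ be the expected energy of node $j$, so that $\sum_jE_j\le nP$.

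Fix a set $\mathcal J$ of $m$ RSs. Let $b_{\mathcal J}$ be the size, in nats, of the requested data that is stored at no RS outside $\mathcal J$. Give an observer $\mathcal H$ and all other bits of the library. It then knows the signals of all RSs outside $\mathcal J$.

In irregular slots, give the observer the outputs of all users. In regular slots, give it $x_j+w_j$ for each $j\in\mathcal J\cup\{0\}$. The $w_j$ are independent complex Gaussian noises, of variance $1/(2\Gamma)$ for $j=0$ and $1/(2m\Gamma)$ for $j\in\mathcal J$.

In a regular slot, the observer can form the noiseless signal of user $k$ plus $\sum_{j\in\mathcal J\cup\{0\}}h_{kj}w_j$. This noise has variance at most one. By adding independent noise, the observer obtains a sequence that has the same joint law with the library and $\mathcal H$ as $y_k$.

The error probability of each decoder depends only on this marginal law, as in Sato's argument [17]. The observer can therefore decode all requested files with vanishing error probability. Fano's inequality, $\ln(1+v)\le v$ and Lemma 3 give
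$$b_{\mathcal J}\le2\Gamma E_0+2m\Gamma\sum_{j\in\mathcal J}E_j+n\sqrt P+o(n).\tag{12}$$

For $\mathcal J=\emptyset$, we have $b_{\mathcal J}\ge(1-t)NF$. This proves the claim for $t<1$.

For $t<2$, average (12) over all sets of size $m=\lceil\sqrt N\rceil$. The average of $b_{\mathcal J}$ is at least $(1-t/2)NF\cdot m/N$, and each RS belongs to a fraction $m/N$ of the sets. Multiplying by $N/m$ gives
$$\Big(1-\frac t2\Big)NF\le2\Gamma\Big(\frac NmE_0+m\sum_{j=1}^NE_j\Big)+\frac Nm\,n\sqrt P+o(n).$$
Since $N/m\le\sqrt N$ and $m\le2\sqrt N$, this proves (3). ∎
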